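# Minimax testing with win statistics in cluster-randomized trials with arbitrarily unequal cluster sizes

Claude

*Autonomous unpublished manuscript*

## Abstract

Several tests based on win statistics are available for cluster-randomized trials (CRTs), but it is not known how much power is attainable, or by which test, when cluster sizes are unequal. We give a minimax answer for $M$ independent clusters with non-informative sizes. Let $r_i$ be the correlation between treatment and the mean win score of cluster $i$, as implied by the standardized net benefit, the cluster size and the rank intracluster correlation (ICC). Attainable power is governed by
$$\mathcal I=\sum_i\{r_i\operatorname{atanh}r_i+\tfrac12\log(1-r_i^2)\}.$$
We construct a permutation test that is exact under the sharp null and uses neither the effect size nor the ICC. Fix any $\eta>0$. Under 1:1 randomization and second-moment conditions, the test has any prescribed power at level $\alpha$ once $\mathcal I$ exceeds $(1+\eta)\{\log(1/\alpha)+\log\log M\}$ by a constant that does not depend on the number or sizes of the clusters. Conversely, for small effects, no test under any randomization design can guarantee appreciable power when $(1+\eta)\mathcal I$ falls short of $\log(1/\alpha)$ by a large constant. The minimax threshold is therefore sharp as $\alpha\to0$, and the adaptation cost $\log\log M$ is unavoidable for some cluster sizes. Six existing procedures can fail far above the threshold, and even inverse-variance weights based on the true ICC do not attain it. For the weak null, with an ICC bound on all functions of the outcome, we determine the threshold up to a constant factor and a $\log\log M$ term.

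**Keywords:** cluster-randomized trial; cluster size imbalance; minimax testing; net benefit; permutation test; win ratio

## 1 Introduction

Win statistics summarize a hierarchical composite endpoint by comparing each treated individual with each control individual, starting from the most important component (Finkelstein and Schoenfeld, 1999; Buyse, 2010; Pocock et al., 2012). For cluster-randomized trials (CRTs), recent work has supplied variance estimators (Zhang and Jeong, 2021), sample size formulas (Fang, Cao and Li, 2025), estimands under informative cluster size (Lee et al., 2026), and adjustment for censoring (Fang and Li, 2026).

Fang et al. (2026) asked which testing procedure is best suited to CRTs. They studied three Wald tests, two randomization-based tests and a jackknife empirical likelihood test, all built on the same all-pairs estimator. Their simulations, with moderately variable cluster sizes, favored the permutation test when clusters are few. They also warned that severe imbalance could invalidate the approximate tests and weaken the permutation test. A simulation cannot show whether some other test would do better, or whether the loss under imbalance is unavoidable. Those questions require a bound on the power of all tests and a test that attains it.

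The closest earlier work concerns the choice of weights. Kerry and Bland (2001) studied inverse-variance weights for cluster means. Braun and Feng (2001) derived optimal permutation statistics from a mixed model, and Wang and De Gruttola (2017) considered permutation tests based on weighted cluster-pair contrasts. Outside CRTs, permutation tests are known to attain minimax rates for identically distributed samples (Kim, Balakrishnan and Wasserman, 2022) and optimal Pitman power (Kim and Kim, 2026). Finite-sample intervals are available for bounded means and average treatment effects (Waudby-Smith and Ramdas, 2024; Ming et al., 2026; Freidling, 2026). To our knowledge, no earlier result gives the attainable power uniformly over cluster sizes, even for a single binary outcome.

We obtain such a result for any comparison rule, including the intransitive rules produced by censoring. The power results assume independent clusters, non-informative sizes and second-moment bounds, and the tests are analyzed under 1:1 randomization. Table 1 lists the findings.

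**Table 1.** Questions addressed in this paper.

| Question | Answer | Result |
|---|---|---|
| When can the sharp null be rejected? | Threshold $\mathcal I\sim\log(1/\alpha)$ as $\alpha\to0$, for small effects | Theorems 3.1, 3.2 |
| What is the cost of not knowing the effect and the ICC? | A term $\log\log M$, in the worst case over sizes | Theorems 3.1, 3.3 |
| Do existing tests attain the threshold? | The permutation test does for equal sizes; in general neither the six procedures nor inverse-variance weighting does | Theorem 3.1, Proposition 3.4 |
| When can the weak null be rejected? | A different threshold, found up to a constant factor and $\log\log M$ | Theorem 4.1 |

Several ingredients are known. Measuring evidence by $-\log p$ goes back to Bahadur (1967). Exponential bounds for random signs appear in Efron (1969) and, as likelihood ratios, in Vovk and Wang (2024). Two-point laws are extremal for symmetric divergences under mean and variance constraints (Nishiyama, 2022). We use the permutation calibration of a minimum $p$-value from Westfall and Young (1993), and our lower bound on adaptation follows the pattern of Spokoiny (1996). The contribution here is to find the threshold for CRTs and attain it, with its leading constant, when the outcome distributions are unknown and the imbalance is unrestricted.

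Section 2 sets up the testing problem. Section 3 constructs the test and states its optimality, and Section 4 treats the weak null. Section 5 gives two numerical illustrations, and Section 6 discusses limitations. All theorems are proved in the Appendix.

## 2 Formulation of the testing problem

Consider an even number $M$ of clusters with sizes $N_1\ge\dots\ge N_M\ge1$, fixed before randomization. Let $A_i\in\{0,1\}$ be the assignment of cluster $i$ and put $\varepsilon_i=2A_i-1$. Unless stated otherwise, $A=(A_1,\dots,A_M)$ is uniform over the balanced allocations, which treat exactly $M/2$ clusters.

The outcome $Y_{ij}$ of individual $j$ in cluster $i$ may have several components and may include censoring indicators. The comparison rule is a measurable antisymmetric function $h(y,y')$, equal to $1$ for a win, $-1$ for a loss and $0$ for a tie. For signed measures we write $Gf=\int f\,dG$ and $h(G,G')=\iint h\,dG\,dG'$. Let $\widehat F_i$ be the empirical distribution of the outcomes in cluster $i$. Then
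$$H_{ik}=h(\widehat F_i,\widehat F_k)$$
is the proportion of wins minus the proportion of losses when cluster $i$ is compared with cluster $k$.

The *sharp null* states that each cluster has the same record under both arms. In Section 3, a test has level $\alpha$ if it rejects with probability at most $\alpha$ whenever the sharp null holds. To study power, we write $\mathbb E_a$ and $\operatorname{Var}_a$ for moments of a cluster's record under arm $a$, and assume the following.

**(C1)** The potential records of different clusters are mutually independent and independent of $A$. Under arm $a$, every individual has marginal outcome distribution $F_a$, whatever the size of the cluster.

The net benefit is $W_D=h(F_1,F_0)$. It is positive exactly when the win ratio and win odds exceed one and the desirability of outcome ranking exceeds one half. We consider one-sided tests against $W_D>0$. A two-sided test uses each direction at level $\alpha/2$.

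Define the pooled distribution, the win score, its variance and the standardized effect by
$$F=\tfrac12(F_1+F_0),\qquad s(y)=h(y,F),\qquad \sigma^2=Fs^2,\qquad \gamma=\frac{W_D}{2\sigma}.$$
Antisymmetry gives $F_1s=-F_0s=W_D/2$. Thus $\gamma\in(0,1]$ is the correlation between an individual's assignment and win score.

For $\rho\in[0,1]$, let $d_i=\rho+(1-\rho)/N_i$, so that $1/d_i$ is the usual effective size of cluster $i$. We impose two second-moment conditions.

**(C2)** For each $i$, $\ \sum_{a}\operatorname{Var}_a(\widehat F_is)\le d_i\sum_a\operatorname{Var}_{F_a}(s)$.

**(C3)** For a constant $K\ge1$, $\ \operatorname{Var}_a(\widehat F_if)\le Kd_i\,Ff^2$ for all $i$, $a$ and bounded $f$, and $\|h\|^2:=\iint h^2\,dF\,dF\le K\sigma^2$.

Condition (C2) holds when the rank intracluster correlation (ICC), meaning the correlation of $s(Y_{ij})$ and $s(Y_{ij'})$, is at most $\rho$ in each arm. The constant $K$ in (C3) will not affect the leading term of the threshold. The first part of (C3) holds with $K=2$ when $\rho$ bounds the ICC of every bounded function of the outcome. The second part holds with $K=3$ for any rule that ranks all outcomes, possibly with ties. Indeed, if the tie classes have probabilities $p_l$, then $3\sigma^2=1-\sum p_l^3\ge1-\sum p_l^2=\|h\|^2$.

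Let $Z_i=\widehat F_is/\sigma$ be the standardized mean score of cluster $i$. Then $\mathbb E(Z_i\mid A)=\varepsilon_i\gamma$, and (C2) is equivalent to
$$\tfrac12(\mathbb E_1Z_i^2+\mathbb E_0Z_i^2)\le u_i:=\gamma^2+(1-\gamma^2)d_i. \tag{1}$$
Note that $1/N_i\le d_i\le u_i\le1$. When (1) is an equality, $r_i=\gamma/\sqrt{u_i}$ is the correlation between $A_i$ and $Z_i$. In all cases we define
$$\mathcal I=\mathcal I(\gamma,\rho)=\sum_{i=1}^M\psi(r_i),\qquad \psi(r)=r\operatorname{atanh}r+\tfrac12\log(1-r^2), \tag{2}$$
with $\psi(1)=\log2$. Since $r^2/2\le\psi(r)\le r^2\log 2$,
$$\tfrac14\sum_i\min(1,\gamma^2/d_i)\le\mathcal I\le\log2\sum_i\min(1,\gamma^2/d_i). \tag{3}$$
A cluster therefore contributes at most $\log2$, however large it is.

## 3 Developing an optimal permutation test

### 3.1 Weighted win statistics

For positive weights $w$ and a balanced allocation $a$, let
$$T_w(a)=\sum_{i,k}a_i(1-a_k)w_iw_kH_{ik}=\sum_ia_iw_i\sum_kw_kH_{ik}. \tag{4}$$
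The second equality follows from antisymmetry. It is the weighted form of the cluster-score representation in Fang et al. (2026), which has $w_i=N_i$. Holding the observed records fixed, let $p_w(a)$ be the proportion of balanced allocations $a'$ with $T_w(a')\ge T_w(a)$.

The weights associated with (2) are
$$w_i=r_i\operatorname{atanh}r_i .$$
For small $r_i$ they are nearly proportional to the inverse-variance weights $1/d_i$. Once the effective size $1/d_i$ passes $1/\gamma^2$, they grow only logarithmically in it.

Because $\gamma$ and $\rho$ are unknown, we use a finite family of such weights. Put
$$g_i(\nu)=\frac{N_i}{N_i+\nu},\qquad S(\nu)=\sum_ig_i(\nu),\qquad \nu\ge0 .$$
The function $S$ decreases continuously from $M$ to $0$. Call a pair of integers $m\ge1$, $j\ge0$ a *candidate* if $Me^{-j/m}>m$. For each candidate, let $\nu_{mj}$ solve $S(\nu_{mj})=Me^{-j/m}$, and set
$$t_i=\left\{\frac{m\,g_i(\nu_{mj})}{S(\nu_{mj})}\right\}^{1/2}<1,\qquad w_i=t_i\operatorname{atanh}t_i . \tag{5}$$
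Write $p_{mj}$ for the corresponding $p_w$, and let $U(a)=\min_{m,j}m^3p_{mj}(a)$. The *adaptive permutation $p$-value* is
$$P^*=\text{the proportion of balanced allocations }a\text{ with }U(a)\le U(A). \tag{6}$$

The test needs only the cluster sizes and the matrix $(H_{ik})$. Under the sharp null, the function $U$ does not depend on $A$. Hence $\mathbb P(P^*\le\alpha)\le\alpha$ for every $M$, every rule and every form of dependence. When the sizes are equal, every candidate gives equal weights, and $P^*$ is the ordinary one-sided permutation $p$-value for the net benefit.

### 3.2 Attainable power

Throughout, $\mathcal L=\log(1+\log M)$.

**Theorem 3.1.** *Let $\eta,\beta\in(0,1)$ and $K\ge1$. There is a constant $C=C(\eta,\beta,K)$ such that the following holds for every even $M$, all cluster sizes, every rule and every $\alpha\in(0,1)$. If (C1)–(C3) hold, $W_D>0$, and*
$$\mathcal I\ge(1+\eta)\{\log(1/\alpha)+\mathcal L\}+C,$$
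*then $\mathbb P(P^*\le\alpha)\ge1-\beta$.*

*The term $\mathcal L$ can be omitted if the sizes are equal, or if $P^*$ is replaced by one $p_{mj}(A)$ chosen with knowledge of $(\gamma,\rho)$.*

The converse applies to all tests, whether or not they use win statistics, and to all randomization designs. A design here is any distribution of $A$ that is independent of the potential records. The converse also holds separately at each pooled distribution $F$.

**Theorem 3.2.** *Fix a rule, a distribution $F$ with $\sigma>0$, and $\eta\in(0,1)$. There is $\gamma_0=\gamma_0(\eta,\sigma)>0$ such that the following holds for every $\gamma\in(0,\gamma_0]$, every $\rho\in[0,1]$, every $M$ and all cluster sizes.*

*There is an alternative with pooled distribution $F$ and standardized effect $\gamma$ that satisfies (C1)–(C3) with $K=\max(3,\|h\|^2/\sigma^2)$, and against which every level-$\alpha$ test, under any design, has power at most $\alpha+\sqrt{\mathcal I}$. For $\beta\in(0,1)$, the power is at most $\beta$ whenever*
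$$(1+\eta)\mathcal I+\frac4{\eta\beta}+\log\frac2\beta\le\log(1/\alpha).$$

For small effects and $\alpha\to0$, the best guaranteed power thus passes from zero to one at $\mathcal I=\{1+o(1)\}\log(1/\alpha)$, uniformly over cluster sizes and ICCs. The test (6) attains this threshold whenever $\mathcal L=o\{\log(1/\alpha)\}$, and no other design lowers it. At a fixed level, the two theorems determine the required value of $\mathcal I$ up to constants and $\mathcal L$.

The term $\mathcal L$ cannot be removed in general, and its coefficient cannot be reduced.

**Theorem 3.3.** *Fix $\alpha,\eta\in(0,1)$ and a rule that is not identically zero. There is a sequence of cluster size configurations with $M\to\infty$ that has the following property. Under any designs, every sequence of level-$\alpha$ tests has power at most $\alpha+o(1)$ against some alternatives that satisfy (C1)–(C3) with $K=2$ and have $\mathcal I\ge(1-\eta)\mathcal L$.*

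### 3.3 Comparison with existing procedures

The six procedures of Fang et al. (2026) share the all-pairs estimator $\widehat W_D$, so they support a conclusion of benefit only when $\widehat W_D>0$. Part (a) below bounds the probability of that conclusion for all six at once. Part (b) shows that knowing the ICC and weighting by inverse variances is not enough to attain the threshold.

**Proposition 3.4.**

*(a) Let $Y_{ij}=\theta A_i+b_i+e_{ij}$, with independent $b_i\sim N(0,\rho)$ and $e_{ij}\sim N(0,1-\rho)$, where $0<\rho<1$ and larger outcomes win. Let $k$ clusters have size $M^2$ and the others size one. For every $\eta>0$ there are fixed $k$ and $\theta>0$ such that*
$$\limsup_{M\to\infty}\mathbb P(\widehat W_D>0)\le\tfrac12+\eta,$$
*while $P^*\to0$ in probability.*

*(b) There is a sequence of trials with binary outcomes, ICC zero and $\mathcal I\to\infty$ in which, at level $\alpha=\exp(-3\mathcal I/4)$, the permutation test with weights $1/d_i$ has power tending to zero and the test (6) has power tending to one.*

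## 4 Inference under the weak null

A confidence bound for $W_D$ requires validity under the *weak null*, which fixes $W_D$ and otherwise assumes only (C1). The governing quantity then changes. Let $\pi_{\rm tie}$ be the probability of a tie between a treated and a control individual. We use the following condition for precision, but not for validity.

**(C4)** $\operatorname{Var}_a(\widehat F_if)\le d_i\operatorname{Var}_{F_a}(f)$ for all $i$, $a$ and bounded $f$, and $1-\pi_{\rm tie}\le\tau$ for some $\tau\in(0,1]$.

For a margin $\delta\in(0,1]$, define
$$\mathcal J=\sum_{i=1}^M\frac{\delta^2}{\delta+\tau d_i}. \tag{7}$$

Our confidence bound uses the betting construction of Waudby-Smith and Ramdas (2024). Pair cluster $2j-1$ with cluster $2j$, and keep the pairs whose members are in different arms. For a kept pair, let $X_j$ be $H_{ik}$ with $i$ the treated and $k$ the control member. For $x\in[-1,1]$, let $\mathcal E(x)$ be the average, over integers $0\le k,l\le\lceil\log_2(M+1)\rceil$, of
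$$\prod_{j\ \rm kept}\bigl\{1+2^{-k-2}g_{2j}(2^l-1)\,(X_j-x)\bigr\}.$$
Put $L=\sup\{x\in[-1,1]:\mathcal E(x)\ge1/\alpha\}$, with $L=-1$ if the set is empty.

**Theorem 4.1.**

*(a) Under (C1), with arbitrary dependence within clusters, $\mathbb P(L\le W_D)\ge1-\alpha$.*

*(b) For each $\beta\in(0,1)$ there is a constant $C_\beta$ such that, under (C1) and (C4), $\mathcal J\ge C_\beta\{\log(1/\alpha)+\mathcal L\}$ implies $\mathbb P(L\ge W_D-\delta)\ge1-\beta$.*

*(c) Suppose the rule is not identically zero and $\delta\le\tau/4$. There is an alternative satisfying (C1) and (C4), with $W_D=\delta$, that has the following property. Any test that rejects with probability at most $\alpha$ whenever (C1) holds and $W_D=0$ has power against it of at most*
$$\min\left\{\alpha+\sqrt{11\mathcal J},\ \frac{22\mathcal J+\log2}{\log(1/\alpha)}\right\}.$$

To compare the two problems, take a total ranking without ties and $W_D=\delta$. Then $\tau=1$, $\sigma^2=1/3$ and $\gamma^2=3\delta^2/4$. Up to absolute constants, (3) and (7) become
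$$\mathcal I\asymp\delta^2\sum_i\min\Bigl(\frac1{d_i},\frac1{\delta^2}\Bigr),\qquad \mathcal J\asymp\delta^2\sum_i\min\Bigl(\frac1{d_i},\frac1{\delta}\Bigr).$$
For rejecting the sharp null, the useful effective size of a cluster is capped at order $1/\delta^2$. For establishing that the net benefit is positive, it is capped at order $1/\delta$, the number needed to treat.

## 5 Two illustrative calculations

The ideas behind the lower bounds also give exact numbers at conventional levels. Both examples use one-sided $\alpha=0.025$.

First take 20 clusters of 20 individuals and a binary outcome. Suppose each cluster has either 13 or 7 favorable outcomes, in random positions, and that the count is 13 with probability $0.775$ under treatment and $0.225$ under control. Then $W_D=0.165$, the ICC is about $0.015$, and $r_i=0.55$.

The normal approximation has noncentrality $\{20r_i^2/(1-r_i^2)\}^{1/2}=2.95$ and predicts power $0.84$. Now consider the sharp null under which the two counts are equally likely. By the Neyman–Pearson lemma, the best test against this null is the randomized sign test with 20 trials and success probability $0.775$, whose power is $0.73$. No level-$\alpha$ test can therefore guarantee the predicted power from the net benefit and ICC alone.

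Next consider STRIDE, which randomized 86 practices in equal numbers. Fang et al. (2026) report $\widehat W_D=0.040$ with standard error $0.014$, which corresponds to normal-theory power of about $0.8$.

Take any alternative satisfying (C1), and suppose that some outcome, such as immediate death, loses to every control outcome. In the spirit of Bahadur and Savage (1956), independently replace each treated record, with probability $W_D/(1+W_D)$, by one in which everyone has that outcome. The modified law satisfies (C1) and has net benefit zero. No replacement occurs with probability $(1+W_D)^{-M/2}$. Every test that is valid under the weak null therefore has power at most
$$\alpha(1+W_D)^{M/2}.$$
At $W_D=0.04$ and $M=86$ this is $0.135$, regardless of cluster size. The reported permutation test concerns the sharp null and is not affected by this bound.

## 6 Discussion

Under the stated conditions, the results settle the minimax form of the question raised by Fang et al. (2026), with a sharp constant for small effects and small levels. They support those authors' preference for permutation inference when cluster sizes are equal, because the ordinary permutation test then attains the threshold.

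With unequal sizes, two kinds of power loss should be distinguished. The loss caused by letting a few large clusters dominate the estimator is avoidable, and (6) avoids it without estimating the ICC. The loss caused by the limit of $\log2$ per cluster applies to every test and design. Rejecting the sharp null can also be much easier than certifying a positive net benefit. Where $\mathcal J$ is small, a narrow confidence interval must rely on assumptions beyond (C1).

The results have limits. First, the leading constant is sharp only as $\alpha\to0$. We have not optimized the additive constants, and we make no claim about the size of the gain at $\alpha=0.05$ under moderate imbalance. Second, the optimality is minimax, so another test may be better under a particular frailty model. Third, Theorem 3.1 concerns full enumeration of the allocations. A Monte Carlo version remains valid when the observed allocation is included among those sampled, but its power also depends on the number of draws. Finally, the sharp constant for the weak null remains open, as do the thresholds under informative cluster size and under a prescribed unequal allocation.

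## Appendix

### A.1 Proof of the power guarantee (Theorem 3.1)

The expansion $\psi(r)=\sum_{k\ge1}r^{2k}/\{2k(2k-1)\}$ shows that $\psi$ is increasing, and that $\psi(r)/r^2$ is continuous on $[0,1]$ with values in $[1/2,\log2]$. Hence
$$\kappa(x):=\inf_{0<r\le1}\frac{\psi(xr)}{\psi(r)}\longrightarrow1\qquad\text{as }x\uparrow1. \tag{A.1}$$
Under balanced randomization, $\mathbb E\varepsilon_i\varepsilon_k=-1/(M-1)$ for $i\ne k$. Thus, for constants $c_i$,
$$\mathbb E\Bigl(\sum_ic_i\varepsilon_i\Bigr)^2\le2\sum_ic_i^2. \tag{A.2}$$
We also use $\tanh^2y\le-\log(1-\tanh^2y)=2\log\cosh y$.

**Lemma A.1.** *Let $y\in\mathbb R^M$ and $Q=\sum_i\log\cosh y_i$. If $\varepsilon'$ is a uniform balanced sign vector, then for every $x$,*
$$\mathbb P\Bigl(\sum_i\varepsilon_i'y_i\ge x\Bigr)\le3\sqrt{1+Q}\;e^{Q-x}.$$

*Proof.* Let $q(y)$ be the probability that independent signs with means $\tanh y_i$ sum to zero. Conditioning fair signs on their sum gives
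$$\mathbb E\exp\Bigl(\sum_i\varepsilon_i'y_i\Bigr)=e^Q\,\frac{q(y)}{q(0)},\qquad q(0)=\binom M{M/2}2^{-M}\ge(2M)^{-1/2}.$$
If $Q>M/4$, then $q(y)/q(0)\le\sqrt{2M}\le\sqrt{8Q}$.

If $Q\le M/4$, the variances $v_i=(1-\tanh^2y_i)/4$ of the associated Bernoulli variables sum to at least $M/8$. On $[-\pi,\pi]$, their characteristic functions have modulus
$$\{1-4v_i\sin^2(t/2)\}^{1/2}\le\exp(-2v_it^2/\pi^2).$$
Fourier inversion gives $q(y)\le\sqrt{\pi/M}$, so $q(y)/q(0)\le\sqrt{2\pi}$. In both cases Markov's inequality gives the result. ∎

*Proof of Theorem 3.1.*

**Step 1: choice of a candidate.** Put $R=\sum_ir_i^2$, so that $\mathcal I\le R\le2\mathcal I$. With $b=\gamma^2+(1-\gamma^2)\rho$ and $\nu=(1-\gamma^2)(1-\rho)/b$, we have $r_i^2=(\gamma^2/b)g_i(\nu)$. Therefore
$$r_i^2=R\,g_i(\nu)/S(\nu),\qquad R\le S(\nu)\le M .$$
Fix $\zeta\in(0,1/4)$. Let $m=\lfloor(1-2\zeta)R\rfloor$, and let $j\ge0$ be the least integer with $Me^{-j/m}\le S(\nu)$. By increasing $C$, we may assume that $R$ is large enough for
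$$m\ge(1-3\zeta)R\ge1,\qquad e^{1/m}(1-2\zeta)\le1-\zeta.$$
Then $Me^{-j/m}\ge e^{-1/m}S(\nu)>m$, so $(m,j)$ is a candidate. Since $\nu_{mj}\ge\nu$, the values in (5) satisfy
$$t_i^2\le(1-\zeta)r_i^2,\qquad\sum_it_i^2=m\ge(1-3\zeta)R .$$
Consequently, the sum of $r_i^2$ over the indices with $t_i^2<(1-\sqrt\zeta)r_i^2$ is at most $3\sqrt\zeta R$. It follows that
$$\sum_i\psi(t_i)\ge\kappa\bigl((1-\sqrt\zeta)^{1/2}\bigr)(1-6\sqrt\zeta)\,\mathcal I\ge\frac{\mathcal I}{1+\eta/2}, \tag{A.3}$$
where the last inequality holds for small enough $\zeta=\zeta(\eta)$, by (A.1). Fix such a $\zeta$. Below, $c$ denotes constants that depend only on $\eta$ and $K$.

Define
$$\theta_i=\operatorname{atanh}t_i,\quad\lambda_i=w_i/\gamma,\quad\Lambda=\sum_i\lambda_i,\quad\omega_i=\lambda_i/\Lambda,\quad V=\sum_i\theta_i^2,\quad\Omega=\sum_i\omega_i^2.$$
From $t_i\le\theta_i\le t_i/(1-t_i^2)\le t_i/\zeta$ we get $t_i^2\le w_i\le1/\zeta$. Hence
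$$\lambda_i\gamma=t_i\theta_i,\qquad\lambda_i\sqrt{u_i}=\frac{t_i\theta_i}{r_i}\le\theta_i,\qquad V\le\frac m{\zeta^2},\qquad\Omega\le\frac1{\zeta m}. \tag{A.4}$$
In particular, $V\le cR$ and $V\Omega\le c$ for all cluster sizes.

**Step 2: replacing the empirical scores by $Z_i$.** Let $y_i=\lambda_i\sum_k\omega_kH_{ik}/\sigma$. Since $\sum_iy_i=0$, (4) shows that $T_w(a)$ is a positive multiple of $\sum_i(2a_i-1)y_i$.

Write $\widehat F_i=F+\varepsilon_iD+\Xi_i$, where $D=(F_1-F_0)/2$. Given $A$, the random signed measures $\Xi_i$ are independent with mean zero. Put $G_i=h(\Xi_i,D)/\sigma$ and $G_{ik}=h(\Xi_i,\Xi_k)/\sigma$. Antisymmetry gives $h(F,F)=h(D,D)=G_{ii}=0$, and so
$$H_{ik}/\sigma=Z_i-Z_k+\varepsilon_kG_i-\varepsilon_iG_k+G_{ik}.$$
With bars denoting $\omega$-weighted averages, this gives $y_i=\lambda_iZ_i+e_i$, where
$$e_i=\lambda_i\Bigl(-\bar Z+\bar\varepsilon G_i-\varepsilon_i\bar G+\sum_k\omega_kG_{ik}\Bigr).$$

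Since $|dD/dF|\le1$, we have $F\{h(\cdot,D)^2\}\le\|h\|^2$. Applying (C3) in one argument of $h$, and then successively in both, yields
$$\mathbb E(G_i^2\mid A)\le K^2u_i,\qquad\mathbb E(G_{ik}^2\mid A)\le K^3d_id_k\le K^3u_i .$$
Given $A$, the $G_i$ are independent and centered. The $G_{ik}$ are centered and are uncorrelated for distinct unordered pairs, as one sees by conditioning on any shared cluster. By (1), (A.2) and (A.4),
$$\mathbb E\bar\varepsilon^2\le2\Omega,\qquad\mathbb E\bar Z^2\le2\sum_k\omega_k^2u_k\le\frac{2V}{\Lambda^2},\qquad\mathbb E\bar G^2\le\frac{K^2V}{\Lambda^2}.$$
Because $\sum_i\lambda_i^2=\Lambda^2\Omega$, each of the four terms of $e_i$ has expected sum of squares at most $cV\Omega$. Thus
$$\mathbb E\|e\|^2\le c. \tag{A.5}$$

Next,
$$\sum_i\varepsilon_ie_i=-\Lambda\bar\varepsilon\bar Z+\bar\varepsilon\sum_i\varepsilon_i\lambda_iG_i-\Lambda\bar G+\sum_{i<k}(\varepsilon_i-\varepsilon_k)\lambda_i\omega_kG_{ik}.$$
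By the same bounds and the Cauchy–Schwarz inequality, the third term has expected absolute value at most $K\sqrt V$, and each of the others at most $c\sqrt{V\Omega}$. Hence
$$\mathbb E\Bigl|\sum_i\varepsilon_ie_i\Bigr|\le c\sqrt R. \tag{A.6}$$

**Step 3: the leading term.** Let
$$Q_0=\sum_i\log\cosh(\lambda_iZ_i),\qquad\Gamma=\sum_i\varepsilon_i\lambda_iZ_i-Q_0.$$
The function $v\mapsto\log\cosh\sqrt v$ is increasing and concave, because $\tanh(x)/x$ decreases for $x>0$. Jensen's inequality, (1) and (A.4) give $\mathbb E\log\cosh(\lambda_iZ_i)\le\log\cosh\theta_i$. Therefore
$$\mathbb E\Gamma\ge\sum_i(t_i\theta_i-\log\cosh\theta_i)=\sum_i\psi(t_i),\qquad\mathbb EQ_0\le V/2. \tag{A.7}$$

Given $A$, the summands of $\Gamma$ are independent, and each is a 2-Lipschitz function of $\lambda_iZ_i$. So $\mathbb E\operatorname{Var}(\Gamma\mid A)\le4V$. Moreover,
$$\mathbb E(\Gamma\mid A)=\mathbb E\Gamma-\sum_ic_i\varepsilon_i,\qquad c_i=\tfrac12(\mathbb E_1-\mathbb E_0)\log\cosh(\lambda_iZ_i),$$
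and $|c_i|\le\log\cosh\theta_i\le\theta_i$. By (A.2), $\operatorname{Var}\Gamma\le6V\le cR$.

**Step 4: conclusion.** Apply Lemma A.1 conditionally on the data, with $Q=\sum_i\log\cosh y_i$ and $x=\sum_i\varepsilon_iy_i$. This gives
$$-\log p_{mj}(A)\ge\Gamma+\sum_i\varepsilon_ie_i-(Q-Q_0)-\log\bigl(3\sqrt{1+Q}\bigr).$$
The inequality $\tanh^2\le2\log\cosh$ shows that $\sqrt{\log\cosh}$ is 1-Lipschitz, so $\sqrt Q\le\sqrt{Q_0}+\|e\|$. By (A.5) and (A.7), both $\mathbb E(Q-Q_0)_+$ and $\mathbb E\log(3\sqrt{1+Q})$ are at most $c\sqrt R$. Combining these bounds with (A.3), (A.6) and Step 3 gives
$$\mathbb E\Bigl\{\frac{\mathcal I}{1+\eta/2}+\log p_{mj}(A)\Bigr\}_+\le c\sqrt{\mathcal I}.$$
By Markov's inequality, with probability at least $1-\beta$,
$$-\log p_{mj}(A)\ge\frac{\mathcal I}{1+\eta/2}-\frac{c\sqrt{\mathcal I}}\beta\ge\frac{\mathcal I}{1+\eta}+\log(2m^3). \tag{A.8}$$
The last step uses $m\le2\mathcal I$ and $\mathcal I\ge C$, with $C$ large. The candidate was chosen using only $\gamma$, $\rho$, $\eta$ and the sizes, so (A.8) proves both assertions in which $\mathcal L$ is omitted.

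Finally, for any fixed records and weights, the proportion of allocations with $p_w(a)\le x$ is at most $x$. For each $m'$ there are at most $m'(1+\log M)$ candidates. A union bound gives
$$P^*\le U(A)(1+\log M)\sum_{m'\ge1}m'^{-2}\le2e^{\mathcal L}m^3p_{mj}(A).$$
On the event (A.8), it follows that $-\log P^*\ge\mathcal I/(1+\eta)-\mathcal L\ge\log(1/\alpha)$. ∎

### A.2 Proof of the bound for all tests (Theorem 3.2)

Let $z=s/\sigma$ and $B=1/\sigma$, so that $Fz=0$, $Fz^2=1$ and $|z|\le B$. Throughout, $\gamma$ is small in terms of $B$ and $\eta$. Take
$$F_1=(1+\gamma z)F,\qquad F_0=(1-\gamma z)F.$$
Their average is $F$, and antisymmetry gives $W_D=2\gamma\sigma$.

For each cluster we construct a law $Q_i$ and a variable $b_i$ with $|b_i|\le1$ and $Q_ib_i=0$. Under the alternative, the cluster has law $(1+\varepsilon_ib_i)Q_i$. There are two cases.

**Clusters with $d_i\ge\gamma^{2/3}$.** Under $Q_i$, with probability $\rho$ all members share one draw from $F$. Otherwise they are independent draws from $F$. Put $b_i=\gamma Z_i/d_i$, so that $|b_i|\le B\gamma^{1/3}$.

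Under $Q_i$, we have $\mathbb E(Z_i\mid Y_{ij})=d_iz(Y_{ij})$. The marginals of the alternative are therefore $F_1$ and $F_0$. The average of its two second moments is $Q_iZ_i^2=d_i\le u_i$, which gives (C2). Also,
$$\operatorname{Var}_a(\widehat F_if)\le2Q_i(\widehat F_if-Ff)^2\le2d_iFf^2.$$
Finally, $Q_ib_i^2=\gamma^2/d_i\le(1+\gamma^{4/3})r_i^2$. By Taylor's theorem, for either value of $\varepsilon_i$,
$$Q_i\{(1+\varepsilon_ib_i)\log(1+\varepsilon_ib_i)\}\le\frac{Q_ib_i^2}{2(1-B\gamma^{1/3})}\le(1+\eta/2)\psi(r_i). \tag{A.9}$$

**Clusters with $d_i<\gamma^{2/3}$.** Here $N_i>\gamma^{-2/3}$ and $u_i\le2\gamma^{2/3}$. Put $x_i=(u_i-B^2/N_i^2)^{1/2}$. For small $\gamma$, we have $\gamma\le x_i\le1/B$.

Under $Q_i$, draw a fair latent sign $\xi_i$. Split the distribution $(1+\xi_ix_iz)F$ into $N_i$ strata of equal probability according to the value of $z$, dividing atoms if necessary. Draw one outcome independently from each stratum and put them in random order. Set $b_i=\gamma\xi_i/x_i$.

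Under the alternative, $\xi_ix_i$ has mean $\varepsilon_i\gamma$, so the marginals are again $F_1$ and $F_0$. Given $\xi_i$, the mean of $Z_i$ is $\xi_ix_i$. The ranges of $z$ over the strata sum to at most $2B$, so the conditional variance of $Z_i$ is at most $B^2/N_i^2$. Thus $\mathbb E_aZ_i^2\le u_i$, which gives (C2). Conditioning on $\xi_i$ also gives
$$\operatorname{Var}_a(\widehat F_if)\le(x_i^2-\gamma^2)\{F(zf)\}^2+2Ff^2/N_i\le3d_iFf^2.$$
The left side of (A.9) now equals $\psi(\gamma/x_i)$. Since $u_i\ge1/N_i$, we have $r_i\ge(1-B^2/N_i)^{1/2}\gamma/x_i$. By (A.1), $\psi(\gamma/x_i)\le(1+\eta/2)\psi(r_i)$ for small $\gamma$.

**The power bound.** Let $\mathbb P$ be the joint law of $A$, the records and the latent signs under this alternative. Let $\mathbb Q$ be their law when cluster $i$ follows $Q_i$ regardless of assignment. The sharp null holds under $\mathbb Q$, and the log likelihood ratio is $\ell=\sum_i\log(1+\varepsilon_ib_i)$.

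Under $\mathbb P$ and given $A$, the terms of $\ell$ are independent, and $\mathbb E(\ell\mid A)\le(1+\eta/2)\mathcal I$. The inequality $(1+x)\log^2(1+x)\le x^2$ gives
$$\operatorname{Var}(\ell\mid A)\le\sum_iQ_ib_i^2\le2\sum_ir_i^2\le4\mathcal I.$$
Pinsker's inequality bounds the power by $\alpha+\sqrt{\mathcal I}$.

For every $t$, the power is also at most $\alpha e^t+\mathbb P(\ell>t)$. Take
$$t=(1+\eta/2)\mathcal I+\sqrt{8\mathcal I/\beta}\le(1+\eta)\mathcal I+4/(\eta\beta).$$
Chebyshev's inequality gives $\mathbb P(\ell>t)\le\beta/2$, and the hypothesis gives $\alpha e^t\le\beta/2$. ∎

### A.3 Proof of the cost of adaptation (Theorem 3.3)

Choose outcomes $y_+$ and $y_-$ with $h(y_+,y_-)=1$, code them as $\pm1$, and let $F$ be uniform on them. Then $\sigma=1/2$, $\|h\|^2=2\sigma^2$, and $Z_i$ is the mean coded outcome. We specify a cluster by the law of $Z_i$, placing its outcomes in random order. If $\mathbb E(Z_i\mid A)=\varepsilon_i\gamma$ and $\mathbb E_aZ_i^2\le u_i$ for both arms, then (C1)–(C3) hold with $K=2$.

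Let $n\to\infty$ through even integers, and put $c^2=(2-\eta)\log n$. For $l=1,\dots,n$, stratum $l$ has $k_l=n^{2l}$ clusters of size $x_l^{-2}$, where $x_l=n^{2l-3n}$. Then $\mathcal L=\{1+o(1)\}\log n$. Under the null law $\mathbb Q$, clusters in stratum $l$ have $Z_i=\pm x_l$ with fair signs that are independent of each other and of $A$.

For $j=1,\dots,n$, put
$$\gamma_j=c\,n^{j-3n},\qquad y_j=n^{3j-3n-1},\qquad\rho_j=2\gamma_jy_j=2cx_j^2/n.$$
Define the alternative $\mathbb P_j$ as follows.

- In strata $l\ge j$, let $Z_i=\pm x_l$, with a sign of mean $\varepsilon_i\gamma_j/x_l=\varepsilon_ic\,n^{j-2l}$.
- In strata $l<j$, let $Z_i=\varepsilon_iy_j$ with probability $\gamma_j/y_j=c\,n^{1-2j}$. Otherwise use the null law.

Each of these values of $Z_i$ is possible, because $N_i$ and $N_iZ_i$ are even integers and $|Z_i|\le1$. In every stratum, the conditional mean is $\varepsilon_i\gamma_j$ and the second moment is at most $1/N_i+\rho_j/2\le d_i$. So (C1)–(C3) hold with parameters $(\gamma_j,\rho_j)$.

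In stratum $j$, we have $u_i=\{1+o(1)\}x_j^2$, uniformly in $j$. Hence, for large $n$,
$$\mathcal I(\gamma_j,\rho_j)\ge\{1+o(1)\}\frac{k_j\gamma_j^2}{2x_j^2}=\{1+o(1)\}\frac{c^2}2\ge(1-\eta)\mathcal L.$$

Let $\mathbb P_j'$ agree with $\mathbb P_j$ in stratum $j$ and with $\mathbb Q$ elsewhere. The strata below $j$ contribute at most $2c/n$ to the total variation distance between $\mathbb P_j$ and $\mathbb P_j'$. The strata above $j$ have Kullback–Leibler divergence at most $\sum_{l>j}c^2n^{2j-2l}\le2c^2/n^2$. The distance therefore tends to zero, uniformly in $j$.

Let $\mathsf L_j=d\mathbb P_j'/d\mathbb Q$. Under $\mathbb Q$, the products $\varepsilon_i\operatorname{sign}Z_i$ are independent fair signs for any design. The $\mathsf L_j$ are thus independent with mean one. Under $\mathbb P_j'$, the variable $\log\mathsf L_j$ has mean $k_j\psi(cn^{-j})=\{1+o(1)\}c^2/2$ and variance at most $c^2$. With $t=n^{1-\eta/4}$, Chebyshev's inequality gives $\max_j\mathbb P_j'(\mathsf L_j>t)\to0$.

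Under $\mathbb Q$, the variable $\bar{\mathsf L}=n^{-1}\sum_j\mathsf L_j\mathbb 1(\mathsf L_j\le t)$ has mean at most one and variance at most $t/n$. For any level-$\alpha$ test $\phi$,
$$\frac1n\sum_j\mathbb E_{\mathbb P_j}\phi\le\mathbb E_{\mathbb Q}(\phi\bar{\mathsf L})+o(1)\le\alpha+\sqrt{t/n}+o(1)=\alpha+o(1).$$
At least one of the alternatives $\mathbb P_j$ therefore has the stated property. ∎

### A.4 Proof of the comparisons (Proposition 3.4)

**Part (a).** For a bivariate normal pair with correlation $\rho$, square-integrable functions of the two coordinates have correlation at most $\rho$ (Gebelein, 1941). So (C1)–(C3) hold with $K=3$. For fixed $\theta>0$ we have $\mathcal I\ge M\gamma^2/2$, and Theorem 3.1 gives $P^*\to0$ in probability.

The probability that all $k$ large clusters fall in one arm tends to $2^{1-k}$. Otherwise, pairs involving a small cluster form a fraction at most $2/M$ of the cross-arm pairs. In that case $\widehat W_D$ differs by $o_p(1)$ from the average $\Psi$, over treated large clusters $i$ and control large clusters $i'$, of
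$$2\Phi\left(\frac{\theta+b_i-b_{i'}}{\sqrt{2(1-\rho)}}\right)-1,$$
where $\Phi$ is the standard normal distribution function.

For each allocation of the large clusters, $\Psi$ has a continuous distribution, and this distribution is symmetric about zero when $\theta=0$. Thus $\mathbb P(\Psi\ge0)\to1/2$ as $\theta\downarrow0$. Choosing $k$ large and then $\theta$ small proves the claim.

**Part (b).** Use the binary setting of Section A.3. For an even integer $n$, put $N=n^4$, $x=1/n$ and $\gamma=(n^2+1)^{-1/2}$, so that $x^2=\gamma^2+(1-\gamma^2)/N$. Let $q$ be the largest integer strictly below
$$\frac{N(x-\gamma)}\gamma=\frac{1-\gamma^2}{\gamma(x+\gamma)}.$$
Take $k$ clusters of size $N$ with $Z_i=\pm x$, and $qk$ clusters of size one with $Z_i=\pm1$. In both groups let $\mathbb E(Z_i\mid A)=\varepsilon_i\gamma$. The ICC is then zero.

As $n\to\infty$,
$$\mathcal I/k=\psi(\gamma/x)+q\psi(\gamma)\longrightarrow\log2+\tfrac14>\tfrac43\log2.$$
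Fix $n$ with $\mathcal I/k>\tfrac43\log2$, and let $k\to\infty$ through even integers. Since $\mathcal I$ is proportional to $M$, Theorem 3.1 with $\eta=1/4$ shows that the power of (6) tends to one.

For $w_i=1/d_i=N_i$, the statistic $T_w(a)$ is a positive multiple of
$$\sum_i(2a_i-1)N_i(Z_i-\bar Z),$$
where $\bar Z$ is the size-weighted mean of the $Z_i$. The sizes are bounded and $\bar Z=o_p(1)$, so the contribution of $\bar Z$ is $o_p(k)$, uniformly in $a$. The observed value is $k(N+q)\gamma+o_p(k)$.

Consider the balanced allocations that treat exactly those large clusters with $Z_i>0$. The signs of the large clusters sum to $o_p(k)$. By Stirling's formula, these allocations form a proportion $2^{-k}e^{o_p(k)}$ of all balanced allocations. For a uniform choice among them, the large clusters contribute $kNx$, while the contribution of the small clusters has mean $o_p(k)$ and variance $O(k)$.

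Since $Nx>(N+q)\gamma$, a fraction $1-o_p(1)$ of these allocations exceed the observed value. Hence $-\log p_w(A)\le k\log2+o_p(k)$, which is below $3\mathcal I/4$ with probability tending to one. ∎

### A.5 Proofs for the weak null (Theorem 4.1)

**Part (a).** Given $A$, the $X_j$ are independent with mean $W_D$. Every factor in $\mathcal E(x)$ is positive and nonincreasing in $x$. So $\mathbb E\,\mathcal E(W_D)=1$, and $L>W_D$ implies $\mathcal E(W_D)\ge1/\alpha$. Markov's inequality gives the claim.

**Part (b).** Decompose $h-W_D$ under $F_1\otimes F_0$ into its two main effects and its interaction. Their averages over a pair of clusters are uncorrelated. By (C4), averaging multiplies their variances by at most the $d$ of the treated cluster, the $d$ of the control cluster, and the product of the two, respectively. Since $d_{2j-1}\le d_{2j}\le1$,
$$\operatorname{Var}(X_j\mid A)\le d_{2j}\operatorname{Var}_{F_1\otimes F_0}(h)\le\tau d_{2j}.$$

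We may assume $x:=W_D-\delta\ge-1$, since otherwise the claim is trivial. Because $\mathcal L>1/2$, we may also assume that $\mathcal J$ is large. In particular $\delta\ge1/M$, as $\mathcal J\le M\delta$. Write
$$a_i:=\frac\delta{\delta+\tau d_i}=t\,g_i(\nu),\qquad t=\frac\delta{\delta+\tau\rho}\in\Bigl[\frac1{M+1},1\Bigr],\qquad\nu=\frac{\tau(1-\rho)}{\delta+\tau\rho}\le M.$$
The grid point $k=\lceil\log_2(1/t)\rceil$, $l=\lceil\log_2(1+\nu)\rceil$ gives coefficients $\lambda_j=2^{-k-2}g_{2j}(2^l-1)$ in $[a_{2j}/16,\,a_{2j}/4]$.

On $[-1/2,1/2]$, the function $\log(1+y)$ is 2-Lipschitz and is at least $y-y^2$. So, given $A$, the variable $\log\{1+\lambda_j(X_j-x)\}$ has mean at least
$$\lambda_j\delta-\lambda_j^2(\delta^2+\tau d_{2j})\ge\tfrac34\lambda_j\delta,$$
and variance at most $4\lambda_j^2\tau d_{2j}\le\lambda_j\delta$.

Put $c_j=\lambda_j\delta\le1/4$ and $\Sigma=\sum_jc_j$. The terms of (7) are nonincreasing in $i$ and at most one, so $\Sigma\ge(\mathcal J-1)/32$. The sum of the $c_j$ over the kept pairs is
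$$\Sigma_A=\tfrac12\Bigl(\Sigma-\sum_jc_j\varepsilon_{2j-1}\varepsilon_{2j}\Bigr).$$
A product of four distinct signs has mean $3/\{(M-1)(M-3)\}$. Therefore
$$\mathbb E\Bigl(\sum_jc_j\varepsilon_{2j-1}\varepsilon_{2j}\Bigr)^2\le3\sum_jc_j^2\le\Sigma.$$
By Chebyshev's inequality, $\Sigma_A\ge\Sigma/4$ with probability at least $1-4/\Sigma$. Given such an $A$, the logarithm of the chosen product is at least $\Sigma_A/2$ with probability at least $1-16/\Sigma_A$.

The grid has at most $9e^{2\mathcal L}$ points. Hence, with probability at least $1-68/\Sigma$,
$$\log\mathcal E(x)\ge\Sigma/8-2\mathcal L-\log9.$$
For large $C_\beta$, this probability is at least $1-\beta$ and the right side is at least $\log(1/\alpha)$. Then $L\ge x$.

**Part (c).** Use the two outcomes of Section A.3, and call $y_-$ an event. Let the event probability be $p=\tau/4$ under treatment and $p+\delta$ under control. With probability $\rho$ all members of a cluster share one draw, and otherwise they are independent. Then $W_D=\delta$, and (C1) and (C4) hold. Under the treated law $P_i$ of cluster $i$, the event fraction $x_i$ has variance $v_i=p(1-p)d_i\ge3\tau d_i/16$.

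We replace $P_i$ by an exchangeable law $Q_i$ with event probability $p+\delta$.

- If $v_i<\delta$, let $Q_i$ give every member the event with probability $\delta/(1-p)\le1/3$, and otherwise follow $P_i$. Then $\operatorname{KL}(P_i\|Q_i)\le-\log\{1-\delta/(1-p)\}\le2\delta$.
- If $v_i\ge\delta$, let $dQ_i/dP_i=1+\delta(x_i-p)/v_i$, which is at least $3/4$. The inequality $\log(1+y)\ge y-y^2$ for $y\ge-1/2$ gives $\operatorname{KL}(P_i\|Q_i)\le\delta^2/v_i$.

In both cases the divergence is at most
$$\frac{4\delta^2}{\delta+v_i}\le\frac{22\delta^2}{\delta+\tau d_i}.$$
Leaving the control laws unchanged gives a law that satisfies (C1) with $W_D=0$. The divergence of the alternative from this law is at most $22\mathcal J$.

Pinsker's inequality gives the first bound. For a test with power $\varpi$, the data-processing inequality gives $22\mathcal J\ge\varpi\log(1/\alpha)-\log2$, which is the second. ∎
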